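\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{Multivalued Shattering with Unrestricted Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\hfill $\Box$\medskip\par}
\newcommand{\forb}{\mathsf{forb}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\maketitle

\begin{abstract}
F\"uredi and Sali found the order of magnitude of the largest $k$-ary code of
length $n$ that, for every pair of symbols $i,j$, has no $(i,j)$-shattered set
of $s_{i,j}$ coordinates. We find it when this restriction is imposed only on
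the edges of an arbitrary graph $G$ on the alphabet. For fixed $k$ and
$s_{i,j}$ the answer is
$$\Theta\left(\alpha(G)^n n^p\right),$$
where $\alpha(G)$ is the independence number and $p$ is the value of an
explicit integer packing problem. For example, if all $s_{i,j}=s$, then
releasing one pair turns $n^{\binom{k}{2}(s-1)}$ into $2^n n^{(k-2)(s-1)}$.

A formula $\Theta(\lambda^n n^p)$ with explicit integers $\lambda,p$ holds for
every fixed combination of bounds on Vapnik--Chervonenkis type dimensions that
admits arbitrarily long codewords. If an arbitrary family of boxes is forbidden
instead, we prove the corresponding formula up to a power of $\log n$. This
rests on a version of Natarajan's lemma in which each side of the shattered box
comes with many coordinates that are constantly equal to one of its symbols.
\end{abstract}

\section{Introduction}
Write $[n]=\{1,\ldots,n\}$ and $(k)=\{0,\ldots,k-1\}$. A \emph{code} is a set
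$\cC\subseteq (k)^n$, and $\cC|_R$ is its projection to the coordinates in $R$.
A \emph{box} is a product $B=B_1\times\cdots\times B_r$ of nonempty sets of
symbols, called its \emph{sides}. The code $\cC$ \emph{shatters} $B$ if for
some distinct coordinates $t_1,\ldots,t_r$
$$B\subseteq\{(c_{t_1},\ldots,c_{t_r})\colon \bc\in\cC\}.$$
The order of the sides is irrelevant. Throughout, the alphabet and the
restrictions are fixed, implied constants may depend on them, and
$n\to\infty$. The classical results forbid one box.

\begin{thm}\label{thm:km}{\rm [Sauer \cite{Sa}, Perles and Shelah \cite{Sh},
Vapnik and Chervonenkis \cite{VC} for $k=2$; Karpovsky and Milman \cite{KM},
Steele \cite{St}]}\enskip
The maximum size of a code $\cC\subseteq(k)^n$ that does not shatter $(k)^s$ is
\begin{equation}\label{eq:km}
\sum_{i=0}^{s-1}\binom{n}{i}(k-1)^{n-i}.
\end{equation}
\end{thm}
To \emph{$(i,j)$-shatter} a set of $s$ coordinates means to shatter $\{i,j\}^s$
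on it. Forbidding one such box for each pair makes the growth polynomial.

\begin{thm}\label{thm:fs}{\rm [F\"uredi and Sali \cite{FS}]}\enskip
Let $s_{i,j}\ge1$ for $0\le i<j<k$. The maximum size of a code
$\cC\subseteq(k)^n$ that shatters none of the boxes $\{i,j\}^{s_{i,j}}$ is
$\Theta(n^p)$, where $p=\sum_{i<j}(s_{i,j}-1)$.
\end{thm}
F\"uredi and Sali point out that no pair can be spared, because of the code
$\{i,j\}^n$. The question this raises seems not to have been asked:
\emph{what is the order of magnitude if only some pairs are restricted?}

Let $G$ be a graph on $(k)$, and let $\vec s$ assign an integer $s_{i,j}\ge1$
to each edge $ij$. Denote by $\forb(n,G,\vec s)$ the maximum size of a code in
$(k)^n$ that shatters $\{i,j\}^{s_{i,j}}$ for no edge $ij$.
Theorem~\ref{thm:fs} is the case of the complete graph, which Ellis, Liu and
Sali \cite{ELS} studied further for other forbidden matrices. At the opposite
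end, Dillon and Sali \cite{DS} showed that for a single edge the maximum is
exactly (\ref{eq:km}). For general graphs the closest result is the following
extension of Natarajan's lemma \cite{Na}, which is the case $\lambda=1$.

\begin{thm}\label{thm:list}{\rm [Daniely, Schapira and Shahaf \cite{DSS},
Charikar and Pabbaraju \cite{CP}, Gao, Ma, Rong and Tran \cite{GMRT}]}\enskip
Let $1\le\lambda<k$. If $\cC\subseteq(k)^n$ shatters no box with $d+1$ sides of
size $\lambda+1$, then $|\cC|=O(\lambda^n n^d)$.
\end{thm}
Hanneke, Meng, Moran and Shaeiri \cite{HMMS} recently proved an exact bound of
this form in terms of the list DS-dimension, which is at least the smallest
admissible $d$ above. Every set of $\alpha(G)+1$ symbols contains an edge, so
Theorem~\ref{thm:list} places $\forb(n,G,\vec s)$ between $\alpha(G)^n$ and
$\alpha(G)^n n^{O(1)}$. As we shall see, these bounds do not determine the
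power of $n$.

Let $\cA(G)$ be the family of sets obtained by adding one vertex to a maximum
independent set of $G$. Our main result answers the question for all graphs.

\begin{thm}\label{thm:main}
For every $G$ and $\vec s$,
$$\forb(n,G,\vec s)=\Theta\left(\alpha(G)^n n^p\right),$$
where $p$ is the largest number of members of $\cA(G)$, with repetitions
allowed, such that each edge $ij$ lies in fewer than $s_{i,j}$ of them.
\end{thm}
Recall that $G$ is \emph{$\alpha$-critical} if the deletion of any edge
increases $\alpha(G)$. Complete graphs and odd cycles are examples.

\begin{cor}\label{cor:graphs}
The exponent in Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[\rm(i)] We have $p\le\sum_{ij\in E(G)}(s_{i,j}-1)$. If all $s_{i,j}\ge2$,
then equality holds if and only if $G$ is $\alpha$-critical.
\item[\rm(ii)] If $\{0,1\}$ is the only non-edge, then
$p=\sum_{v=2}^{k-1}(\min\{s_{0,v},s_{1,v}\}-1)$.
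\item[\rm(iii)] If $k\ge2$ and $G$ is connected, regular and bipartite, then
$p$ is the minimum weight of a set of edges covering all vertices, where $ij$
has weight $s_{i,j}-1$.
\end{enumerate}
\end{cor}
Take all $s_{i,j}=2$ in (ii), so that the maximum is $\Theta(2^n n^{k-2})$. The
product of the triples of a Steiner triple system on $(k)$, padded with zeros,
obeys the restrictions. So for $k\equiv1,3\pmod 6$, Theorem~\ref{thm:list}
gives no exponent below $k(k-1)/6$. Thus the largest box that may be shattered
does not govern the growth. The next theorem identifies the boxes that do.

\begin{thm}\label{thm:anchor}
Let $1\le\lambda\le k$, $d\ge0$, $m\ge1$ and $q=\binom{k}{\lambda}$. There is a
constant $C$ such that every code $\cC\subseteq(k)^n$ with $n\ge2$ and
$|\cC|>C\lambda^n n^d(\log n)^{q-1}$ shatters a box
\begin{equation}\label{eq:anchored}
\prod_{i=1}^{d+1}\left(A_i\times K_i^m\right),\qquad
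K_i\subset A_i,\quad |K_i|=\lambda,\quad |A_i|=\lambda+1.
\end{equation}
\end{thm}
It allows us to find the base and the exponent for every family of forbidden
boxes, and for the more general restrictions of the next section.

\section{A common form of Vapnik--Chervonenkis type dimensions}
The following definitions are modelled on the $\Psi$-dimensions of Ben-David,
Cesa-Bianchi, Haussler and Long \cite{BCHL}. A \emph{test} is a nonempty family
$\psi$ of nonempty subsets of $(k)$. A \emph{pattern} is a sequence
$(\psi_1,\ldots,\psi_r)$ of $r\ge1$ tests. A code \emph{shatters} this pattern
if there are distinct coordinates $t_1,\ldots,t_r$ such that for every choice of
$Y_1\in\psi_1,\ldots,Y_r\in\psi_r$ some codeword has $c_{t_j}\in Y_j$ for all
$j$. Boxes correspond to the patterns whose tests consist of singletons. For a
finite or infinite family $\cF$ of patterns, let $\forb(n,k,\cF)$ be the
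maximum size of a code in $(k)^n$ that shatters no member of $\cF$.

We say that $\cF$ is of \emph{dimension type} if, for each test $\psi$
occurring in it, $\cF$ contains some constant pattern $(\psi,\ldots,\psi)$.
A bound on any of the dimensions compared in \cite{FS,HL} is of this type.
Indeed, the N-, G-, P- or GP-dimension is less than $s$ precisely when no
pattern is shattered that consists of $s$ tests of the respective form
$$\{\{y\},\{z\}\},\qquad \{\{y\},(k)\setminus\{y\}\},\qquad
\{(y),(k)\setminus(y)\},\qquad \{(y),\{y\}\}.$$
The restrictions in Theorems~\ref{thm:km}--\ref{thm:main} are of dimension type
as well, and so is any union of families of dimension type. The family
consisting of the single box $\{0,1\}^2\times\{2\}^3$ is not.

A set of symbols \emph{meets} a test if it intersects all its members. A box,
viewed as a code, shatters $(\psi_1,\ldots,\psi_r)$ if and only if the tests are
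met by $r$ sides in distinct positions. Call a box \emph{allowed} if it
shatters no member of $\cF$. A code that avoids $\cF$ shatters only allowed
boxes. Call a nonempty set $K\subseteq(k)$ \emph{free} if $K^m$ is allowed for
all $m$. If there is no free set, then each symbol occurs a bounded number of
times in a codeword, and $\forb(n,k,\cF)=0$ for large $n$.

Otherwise, let $\lambda=\lambda(\cF)$ be the maximum size of a free set. Let
$p=p(\cF)\ge0$ be the largest integer for which there are sets
$K_i\subset A_i\subseteq(k)$ with $|K_i|=\lambda$ and $|A_i|=\lambda+1$ such
that
\begin{equation}\label{eq:p}
\prod_{i=1}^{p}\left(A_i\times K_i^m\right)\quad\hbox{is allowed for all }m.
\end{equation}
These $K_i$ are necessarily free. The number $p$ is finite because no set of
size $\lambda+1$ is free.

\begin{thm}\label{thm:general}
Let $\cF$ be a family of patterns that has a free set, and put
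$q=\binom{k}{\lambda}$.
\begin{enumerate}
\item[\rm(a)] If $\cF$ is of dimension type, then
$\forb(n,k,\cF)=\Theta(\lambda^n n^p)$.
\item[\rm(b)] In general, $\forb(n,k,\cF)$ is $\Omega(\lambda^n n^p)$ and
$O\left(\lambda^n n^p(\log n)^{q-1}\right)$.
\end{enumerate}
\end{thm}
Theorem~\ref{thm:main} is a special case of (a). There the free sets are the
nonempty independent sets of $G$, and (\ref{eq:p}) says that every $K_i$ is
independent and that each edge $uv$ lies in fewer than $s_{u,v}$ of the $A_i$.

\section{Proofs}
We prove the upper bounds here and leave the lower bound of
Theorem~\ref{thm:general} to Proposition~\ref{prop:product}. We shall change
the alphabet, so let $\Sigma$ be any set of $q$ symbols.

\paragraph{Weighted branching.}
We need a multivalued form of the order shattering of Anstee, R\'onyai and Sali
\cite{ARS}. A \emph{placed box} $B=(B_t)_{t\in T}$ assigns a side to each
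coordinate of its \emph{support} $T$. For $\cC\subseteq\Sigma^n$, a coordinate
$t$ and a nonempty set $A\subseteq\Sigma$, put
$$\cC^{t,A}=\{\bx\in\Sigma^{t-1}\colon \hbox{for each $a\in A$ some codeword
begins with }\bx a\}.$$
The box with empty support is \emph{order-shattered} by $\cC$ if
$\cC\ne\emptyset$. If $t=\max T$, then $B$ is order-shattered by $\cC$ if
$\cC^{t,B_t}$ order-shatters the box obtained by deleting the side $B_t$. In
that case $\prod_{t\in T}B_t\subseteq\cC|_T$. The property is preserved when
$\cC$ is enlarged, and for $n\notin T$ it depends only on $\cC|_{[n-1]}$.
Projections inherit the order of the coordinates.

The first lemma is the branching process of \cite{FS} with weights, stated as a
count of shattered objects in the manner of Pajor \cite{Pa}. We use $0^0=1$.

\begin{lem}\label{lem:branch}
Let $w\colon\Sigma\to[0,\infty)$, let $\mu\ge0$, and let $\cA$ be a family of
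nonempty subsets of $\Sigma$. Suppose that
\begin{equation}\label{eq:local}
\sum_{a\in Y}w(a)\le\mu+|\{A\in\cA\colon A\subseteq Y\}|
\qquad\hbox{for all }Y\subseteq\Sigma.
\end{equation}
Then every $\cC\subseteq\Sigma^n$ satisfies
$$w(\cC):=\sum_{\bc\in\cC}\prod_{t=1}^n w(c_t)\le\sum_{(B_t)_{t\in T}}\mu^{n-|T|},$$
where the last sum runs over the order-shattered boxes with all sides in $\cA$.
\end{lem}
\begin{proof}
This is clear for $n=0$. For $n\ge1$ and $\bx\in\cC|_{[n-1]}$, apply
(\ref{eq:local}) to $Y=\{a\colon\bx a\in\cC\}$. Multiplying by the weight of
$\bx$ and summing gives
$$w(\cC)\le\mu\,w(\cC|_{[n-1]})+\sum_{A\in\cA}w(\cC^{n,A}).$$
By induction, the first term is at most the contribution of the boxes with
$n\notin T$, and $w(\cC^{n,A})$ is at most that of the boxes with $B_n=A$.
\end{proof}

Say that $\cC$ \emph{splits} $T$ if it order-shatters a box with support $T$
all of whose sides have two elements.

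\begin{lem}\label{lem:split}
{\rm(a)} A code $\cC$ splits at most $|\cC|$ sets.

{\rm(b)} If $\cC$ splits $T$, then there is $\cW\subseteq\cC$ with
$|\cW|\le2^{|T|}$ such that, for every $R\supseteq T$, every code on $R$
containing $\cW|_R$ splits $T$.
\end{lem}
\begin{proof}
(a) Use induction on $n$, the case $n=0$ being clear. Let $\cC'$ be the union of
the codes $\cC^{n,A}$ with $|A|=2$. If $\cC$ splits $T$, then either
$n\notin T$ and $\cC|_{[n-1]}$ splits $T$, or $n\in T$ and $\cC'$ splits
$T\setminus\{n\}$. So there are at most
$\bigl|\cC|_{[n-1]}\bigr|+|\cC'|\le|\cC|$ such sets.

(b) Use induction on $|T|$. For $T=\emptyset$ any one codeword will do.
Otherwise let $t=\max T$. For some pair $A$ the code $\cC^{t,A}$ splits
$T\setminus\{t\}$, and induction gives $\cW'\subseteq\cC^{t,A}$. Form $\cW$ by
choosing a codeword beginning with $\bx a$ for each $\bx\in\cW'$ and $a\in A$.
If $\cD\supseteq\cW|_R$, then $\cD^{t,A}\supseteq\cW'|_{R\cap[t-1]}$, so $\cD$
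splits $T$.
\end{proof}

\paragraph{The code of shattered boxes.}
Fix $1\le\lambda\le k$. For $\cC\subseteq(k)^n$ and $R\subseteq[n]$ let
$$\cC[R]=\Bigl\{(K_t)_{t\in R}\colon K_t\subseteq(k),\ |K_t|=\lambda,\
\prod_{t\in R}K_t\subseteq\cC|_R\Bigr\}.$$
We regard this as a code whose symbols are the $\lambda$-subsets of $(k)$.
Directly from the definition,
\begin{equation}\label{eq:lift}
\hbox{if $\cC[R]$ shatters }\prod_i\mathcal{B}_i,\hbox{ then $\cC$ shatters }
\prod_i\Bigl(\bigcup_{K\in\mathcal{B}_i}K\Bigr).
\end{equation}

\begin{lem}\label{lem:reduce}
$|\cC|\le\lambda^n\max_{R}|\cC[R]|$.
\end{lem}
\begin{proof}
We have $y\le\lambda-1+\binom{y}{\lambda}$ for all integers $y\ge0$. So
Lemma~\ref{lem:branch} applies with $w\equiv1$, $\mu=\lambda-1$ and $\cA$ the
family of all $\lambda$-sets. It gives
$|\cC|\le\sum_R(\lambda-1)^{n-|R|}|\cC[R]|$, and the coefficients add up to
$\lambda^n$.
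\end{proof}
This count is essentially Lemma~2.1 of \cite{GMRT}. To prove
Theorem~\ref{thm:list} one applies it to sides of size $\lambda+1$, of which
there can be only a few. We apply it to sides of size $\lambda$ and then branch
a second time.

\paragraph{Rare symbols.}
In the second branching, symbols that occur a bounded number of times in each
word need never be paired with each other.

\begin{lem}\label{lem:rare}
Let $H\subseteq\Sigma$. Suppose that each word of $\cC\subseteq\Sigma^n$ has at
most $M$ entries outside $H$, and that $\cC$ shatters no box
$\prod_{i=1}^{d+1}\{a_i,b_i\}$ with $a_i\in H$ and $b_i\ne a_i$. Then $\cC$
splits at least $q^{-M-2d}|\cC|$ sets of size at most $d$. In particular,
$|\cC|\le q^{M+2d}(n+1)^d$.
\end{lem}
\begin{proof}
Let $w=1$ on $H$ and $w=1/q$ elsewhere. Let $\mu=1$, and let $\cA$ consist of
the pairs intersecting $H$. A set $Y$ disjoint from $H$ has weight at most $1$,
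and any other $Y$ contains at least $|Y|-1$ members of $\cA$. Hence
(\ref{eq:local}) holds, and $\cC$ order-shatters at least
$w(\cC)\ge q^{-M}|\cC|$ boxes with sides in $\cA$. Each has at most $d$ sides,
so at most $q^{2d}$ of them share a support.
\end{proof}

\noindent{\scshape Proof of the upper bound in Theorem~\ref{thm:general}}(a):
Let $\cC$ avoid $\cF$, fix $R$, and let $H$ be the family of free
$\lambda$-sets. Choose $m$, depending only on $\cF$, such that $K^m$ is not
allowed for any $\lambda$-set $K\notin H$. Each word of $\cC[R]$ is an allowed
box, so it has at most $qm$ entries outside $H$.

Suppose that $\cC[R]$ shatters $\prod_{i=1}^{p+1}\{K_i,K_i'\}$ with $K_i\in H$
and $K_i'\ne K_i$. Choose $A_i$ of size $\lambda+1$ with
$K_i\subset A_i\subseteq K_i\cup K_i'$. By (\ref{eq:lift}), $\cC$ shatters
$\prod_i A_i$, so this box is allowed. As $\cF$ is of dimension type, a free set
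meets no test occurring in $\cF$. Therefore
$\prod_{i=1}^{p+1}(A_i\times K_i^\ell)$ is allowed for every $\ell$, contrary to
the definition of $p$. Now Lemma~\ref{lem:rare} gives
$|\cC[R]|\le q^{qm+2p}(n+1)^p$, and Lemma~\ref{lem:reduce} completes the proof.
\hfill$\Box$

\paragraph{Anchors.}
Call a code \emph{$(d,m)$-thin} if it shatters no box
$$\prod_{i=1}^{d+1}\left(\{a_i,b_i\}\times\{a_i\}^m\right),\qquad a_i\ne b_i.$$
To find such a box we need many codewords that are equal to $a_i$ on the same
$m$ coordinates. Fixing these coordinates in advance may cost too much, since a
symbol can occur many times in every word and still be rare in every
coordinate. We average over all choices instead, and use a random sample of the
coordinates, in the spirit of Clarkson and Shor \cite{CS}, to remove one symbol
at a time. Let $N_a(\bc)$ be the number of entries of $\bc$ equal to $a$.

\begin{lem}\label{lem:anchor}
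For all integers $q,m,D\ge1$ and $d,h,M\ge0$ there is a constant $C$ with the
following property. Let $\cC\subseteq\Sigma^n$ be $(d,m)$-thin, let
$H\subseteq\Sigma$ have size $h$, and let $\delta_a>0$ for $a\in H$. Suppose
that each $\bc\in\cC$ has at most $M$ entries outside $H$, and
$$\delta_a\le N_a(\bc)\le D\delta_a\qquad\hbox{for all }a\in H.$$
Then $|\cC|\le C(n+1)^d$.
\end{lem}
\begin{proof}
We use induction on $h$, for all $M$ and $D$ at once, and we may assume that
$\cC\ne\emptyset$. If $h=0$, then $n\le M$ and $|\cC|\le q^M$. Let $h\ge1$ and
put
$$u=m(d+1),\qquad \gamma=q^{-M-2d},\qquad \theta=2^{d+3}q+2(qu+d).$$
Choose $b\in H$ with $\delta_b$ minimal. If $\delta_b\le\theta$, apply the
induction hypothesis with $H\setminus\{b\}$ and $M+D\theta$. So assume that
$\rho=\theta/\delta_b<1$. Note that $\rho n\ge\theta\ge1$.

Let $R\subseteq[n]$ contain each coordinate independently with probability
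$\rho$. Call $\bc\in\cC$ \emph{typical} if
$$\tfrac12\rho N_a(\bc)\le N_a(\bc|_R)\le2\rho N_a(\bc)
\qquad\hbox{for all }a\in H,$$
and let $\cD=\{\bc|_R\colon\bc\hbox{ is typical}\}$. The code $\cD$ is
$(d,m)$-thin. Its words have at most $M+2D\theta$ entries outside
$H\setminus\{b\}$, and they satisfy the condition on the $N_a$ with
$\rho\delta_a/2$ and $4D$ in place of $\delta_a$ and $D$. By induction,
$|\cD|\le C'(|R|+1)^d$ for every outcome of $R$. The $j$th factorial moment of
$|R|$ is at most $(\rho n)^j$, and $\rho n\ge1$, so
\begin{equation}\label{eq:upperD}
\mathbb{E}|\cD|\le C''(\rho n)^d.
\end{equation}
Here $C'$ and $C''$ do not depend on $n$ or on the $\delta_a$. It remains to
bound $\mathbb{E}|\cD|$ from below by a constant times $\rho^d|\cC|$.

An \emph{anchor} is a system $U=(U_a)_{a\in H}$ of disjoint $u$-sets of
coordinates. We also write $U$ for their union. Let $\cC_U$ consist of the
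codewords that equal $a$ on $U_a$ for all $a\in H$, and define $\cD_U$ in the
same way when $U\subseteq R$. Suppose that $\cC_U$ shattered
$\prod_{i=1}^{d+1}\{a_i,b_i\}$ with $a_i\in H$ and $b_i\ne a_i$. This box would
lie outside $U$, and the sets $U_a$ would supply $m$ separate coordinates with
value $a_i$ for each $i$. Then $\cC$ would not be $(d,m)$-thin. Hence, by
Lemma~\ref{lem:rare}, $\cC_U$ splits at least $\gamma|\cC_U|$ sets $T$ of size
at most $d$.

For each such pair $U,T$ fix a set $\cW\subseteq\cC_U$ as in
Lemma~\ref{lem:split}(b). Let $E_{U,T}$ be the event that $U\cup T\subseteq R$
and all words of $\cW$ are typical. We claim that
\begin{equation}\label{eq:event}
\mathbb{P}(E_{U,T})\ge\tfrac12\rho^{hu+d}.
\end{equation}
The inclusion $U\cup T\subseteq R$ has probability at least $\rho^{hu+d}$.
Conditioned on it, $R$ is distributed as $R_0\cup U\cup T$, where $R_0$ is an
unconditioned sample. For $\bc\in\cW$ and $a\in H$ the variable
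$Z=N_a(\bc|_{R_0})$ is binomial with mean $\nu=\rho N_a(\bc)\ge\theta$.
By Chebyshev's inequality, $|Z-\nu|>\nu/2$ has probability at most $4/\theta$.
There are at most $2^dq$ pairs $(\bc,a)$, so with probability at least $1/2$
this happens for none of them. Adding $U\cup T$ raises each count by at most
$qu+d\le\nu/2$, so all words of $\cW$ are then typical. This proves
(\ref{eq:event}).

If $E_{U,T}$ occurs, then $\cW|_R\subseteq\cD_U$, so $\cD_U$ splits $T$. By
Lemma~\ref{lem:split}(a), $\cD_U$ splits at most $|\cD_U|$ sets. Summing
(\ref{eq:event}) over $T$ and $U$, we obtain
\begin{equation}\label{eq:double}
\mathbb{E}\sum_{U\subseteq R}|\cD_U|\ge\frac{\gamma}{2}\,\rho^{hu+d}\sum_U|\cC_U|.
\end{equation}
A word $\bx$ is counted for exactly $\prod_{a\in H}\binom{N_a(\bx)}{u}$ anchors.
As $\delta_a>\theta\ge u$, this gives
$$\sum_U|\cC_U|\ge|\cC|\prod_{a\in H}(\delta_a/u)^u
\qquad\hbox{and}\qquad
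\sum_{U\subseteq R}|\cD_U|\le|\cD|\prod_{a\in H}(2D\rho\delta_a)^u.$$
On substituting into (\ref{eq:double}), the factors $\delta_a^u$ and $\rho^{hu}$
cancel, and we get
$$\mathbb{E}|\cD|\ge\frac{\gamma}{2}(2Du)^{-hu}\rho^d|\cC|.$$
Together with (\ref{eq:upperD}) this proves the lemma.
\end{proof}

\noindent{\scshape Proof of Theorem~\ref{thm:anchor}:}
Suppose that $\cC$ shatters no box of the form (\ref{eq:anchored}). The union
of two distinct $\lambda$-sets $K,K'$ contains a $(\lambda+1)$-set containing
$K$. So by (\ref{eq:lift}) every $\cC[R]$ is a $(d,m)$-thin code over $q$
symbols. Classify its words by recording, for each symbol $a$, whether $N_a=0$
and, if not, the value $\lfloor\log_2N_a\rfloor$. In each word some symbol
occurs between $|R|/q$ and $|R|$ times, so there are $O((\log n)^{q-1})$
nonempty classes. By Lemma~\ref{lem:anchor} with $M=0$ and $D=2$, each has
$O(n^d)$ words. Lemma~\ref{lem:reduce} now gives
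$|\cC|=O(\lambda^n n^d(\log n)^{q-1})$.
\hfill$\Box$\medskip

\noindent{\scshape Proof of the upper bound in Theorem~\ref{thm:general}}(b):
Take $d=p$. There are finitely many choices of the sets $K_i,A_i$ in
(\ref{eq:anchored}). By the maximality of $p$, each choice gives a box that is
not allowed once $m$ is large enough. Fix an $m$ that works for all choices and
apply Theorem~\ref{thm:anchor}.
\hfill$\Box$

\paragraph{Special graphs.}
We deduce Corollary~\ref{cor:graphs}. Every member of $\cA(G)$ spans an edge,
which gives the inequality in (i). Equality holds precisely when, in some
optimal choice, every chosen set spans just one edge and each edge $ij$ is
spanned $s_{i,j}-1$ times. If all $s_{i,j}\ge2$, this is possible if and only if
each edge $e$ is the only edge in some member of $\cA(G)$. A set of size
$\alpha(G)+1$ spanning only $e$ always belongs to $\cA(G)$, and it exists if and
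only if $\alpha(G-e)>\alpha(G)$.

In (ii), $\cA(G)$ consists of the triples $\{0,1,v\}$, and no two of these share
an edge of $G$.

In (iii), regularity shows that an independent set has at most $k/2$ vertices,
and that in the case of equality its complement is independent too. By
connectivity, the maximum independent sets are the two colour classes. So a
member of $\cA(G)$ consists of a vertex $v$ and the opposite class, and it spans
exactly the edges at $v$. Thus $p$ is the maximum of $\sum_v x_v$ over
nonnegative integers with $x_i+x_j\le s_{i,j}-1$ for all edges. The incidence
matrix of a bipartite graph is totally unimodular, so by linear programming
duality this is the minimum weight of an edge cover.
\hfill$\Box$

\section{Forbidden configurations}
List the words of a code as the rows of a matrix. A box is then a direct
product of one-column matrices, and shattering it means containing it as a
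\emph{configuration}, that is, as a submatrix up to the order of rows and
columns. Anstee and Sali \cite{AS} conjectured that for a single forbidden
$(0,1)$-configuration certain direct products always give the right order of
magnitude. Anstee, Sali and Wu \cite{ASW} have given a counterexample.
Theorem~\ref{thm:general} shows that for forbidden boxes, in any number and over
any alphabet, products do give the right base and exponent. We use the product
construction of \cite{AGS}, with the extremal codes of Theorem~\ref{thm:km} for
$s=2$ as factors.

\begin{prop}\label{prop:product}
Suppose that $\cF$ has a free set. If $p=0$, then
$\forb(n,k,\cF)\ge\lambda^n$. If $p\ge1$ and $n=n_1+\cdots+n_p$, then
$$\forb(n,k,\cF)\ge\lambda^n\prod_{i=1}^p\left(1+\frac{n_i}{\lambda}\right).$$
\end{prop}
\begin{proof}
For $p=0$ take $K^n$, where $K$ is a free $\lambda$-set. Otherwise take
$K_i,A_i$ as in (\ref{eq:p}), and let $\cC_i$ consist of the words of
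$A_i^{n_i}$ with at most one entry outside $K_i$. The code
$\cC=\cC_1\times\cdots\times\cC_p$ has the stated size.

Suppose that $\cC$ shatters a pattern, and consider the tests placed on the
coordinates of $\cC_i$. All of them are met by $A_i$. At most one is not met by
$K_i$, for otherwise we could choose members of two tests that are both disjoint
from $K_i$, and no codeword would realize this choice. It follows that the box
$\prod_i(A_i\times K_i^n)$ shatters the same pattern. This box is allowed, so
the pattern is not in $\cF$.
\end{proof}
Taking all $n_i\ge\lfloor n/p\rfloor$ gives the lower bounds in
Theorems~\ref{thm:general} and~\ref{thm:main}.

\section{Open problems}
We do not know whether the logarithmic factor in Theorems~\ref{thm:anchor}
and~\ref{thm:general}(b) is ever needed. It enters only when the words are
classified by the frequencies of their symbols. Apart from families of dimension
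type, we can remove it in two cases. Together they cover the binary alphabet.

\begin{prop}\label{prop:nolog}
Suppose that $\cF$ has a free set, and that $p=0$ or $\lambda=k-1$. Then
$\forb(n,k,\cF)=\Theta(\lambda^n n^p)$.
\end{prop}
\begin{proof}
Let $\cC$ avoid $\cF$, and choose $m$ such that no box (\ref{eq:anchored}) with
$d=p$ is allowed. By Lemma~\ref{lem:reduce} and Proposition~\ref{prop:product}
it suffices to show that $|\cC[R]|=O(n^p)$.

Let $p=0$, so that $\cC[R]$ is $(0,m)$-thin, and suppose that
$|\cC[R]|>q^{qm}$. We use a standard Ramsey type selection (compare
\cite{AL}). Repeatedly pick a nonconstant coordinate and keep only the words
having its most frequent symbol there. This can be done $qm+1$ times, so some
symbol $a$ is selected $m+1$ times. Just before the last of these steps the
remaining words shatter a box $\{a,b\}\times\{a\}^m$, a contradiction.

Let $\lambda=k-1$ and $u=m(p+1)$, and suppose that
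$|\cC[R]|>q^{qu+2p}(n+1)^p$. Then $|R|>qu$, and more than $q^{2p}(n+1)^p$ words
agree on the first $qu$ coordinates of $R$. Some symbol $K$ fills $u$ of these
coordinates. By Lemma~\ref{lem:rare} with $H=\Sigma$, these words shatter a
product of $p+1$ pairs on other coordinates. Two distinct $(k-1)$-sets have
union $(k)$, so by (\ref{eq:lift}) the code $\cC$ shatters
$((k)\times K^m)^{p+1}$, a contradiction.
\end{proof}
The general case would follow from a positive answer to one question: does
every $(d,m)$-thin code over a fixed alphabet have $O(n^d)$ words? By
Lemma~\ref{lem:anchor}, this is true for codes of constant composition.

Our constants are far apart, and we do not know whether
$\forb(n,G,\vec s)/(\alpha(G)^n n^p)$ always converges. The pentagon with all
$s_{i,j}=2$, for which the order of magnitude is $2^n n^5$, is a natural case
to try.

\begin{thebibliography}{99}
\bibitem{AGS} R.~P. Anstee, J.~R. Griggs and A. Sali, Small forbidden
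configurations, \emph{Graphs Combin.} {\bf 13} (1997), 97--118.
\bibitem{AL} R.~P. Anstee and L. Lu, Unavoidable multicoloured families of
configurations, arXiv:1409.4123.
\bibitem{ARS} R.~P. Anstee, L. R\'onyai and A. Sali, Shattering news,
\emph{Graphs Combin.} {\bf 18} (2002), 59--73.
\bibitem{AS} R.~P. Anstee and A. Sali, Small forbidden configurations IV,
\emph{Combinatorica} {\bf 25} (2005), 503--518.
\bibitem{ASW} R.~P. Anstee, A. Sali and P. Wu, Forbidding $r$-extension of
$C_4$ -- a counterexample of the Anstee--Sali conjecture, arXiv:2608.07646.
\bibitem{BCHL} S. Ben-David, N. Cesa-Bianchi, D. Haussler and P.~M. Long,
Characterizations of learnability for classes of $\{0,\ldots,n\}$-valued
functions, \emph{J. Comput. System Sci.} {\bf 50} (1995), 74--86.
\bibitem{CP} M. Charikar and C. Pabbaraju, A characterization of list
learnability, \emph{Proc. 55th ACM Symposium on Theory of Computing}, 2023.
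\bibitem{CS} K.~L. Clarkson and P.~W. Shor, Applications of random sampling in
computational geometry, II, \emph{Discrete Comput. Geom.} {\bf 4} (1989),
387--421.
\bibitem{DSS} A. Daniely, M. Schapira and G. Shahaf, Inapproximability of
truthful mechanisms via generalizations of the Vapnik--Chervonenkis dimension,
\emph{SIAM J. Comput.} {\bf 47} (2018), 96--120.
\bibitem{DS} T. Dillon and A. Sali, Exponential multivalued forbidden
configurations, \emph{Discrete Math. Theor. Comput. Sci.} {\bf 23}:1 (2021), \#7.
\bibitem{ELS} K. Ellis, B. Liu and A. Sali, Multi-symbol forbidden
configurations, \emph{Discrete Appl. Math.} {\bf 276} (2020), 24--36.
\bibitem{FS} Z. F\"uredi and A. Sali, Optimal multivalued shattering,
\emph{SIAM J. Discrete Math.} {\bf 26} (2012), 737--744.
\bibitem{GMRT} G. Gao, J. Ma, M. Rong and T. Tran, Variants of VC dimension and
their applications to dynamics, arXiv:2310.05353.
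\bibitem{HMMS} S. Hanneke, Q. Meng, S. Moran and A. Shaeiri, An optimal Sauer
lemma over $k$-ary alphabets, arXiv:2604.12952.
\bibitem{HL} D. Haussler and P.~M. Long, A generalization of Sauer's lemma,
\emph{J. Combin. Theory Ser. A} {\bf 71} (1995), 219--240.
\bibitem{KM} M.~G. Karpovsky and V.~D. Milman, Coordinate density of sets of
vectors, \emph{Discrete Math.} {\bf 24} (1978), 177--184.
\bibitem{Na} B.~K. Natarajan, On learning sets and functions, \emph{Machine
Learning} {\bf 4} (1989), 67--97.
\bibitem{Pa} A. Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach},
Hermann, Paris, 1985.
\bibitem{Sa} N. Sauer, On the density of families of sets, \emph{J. Combin.
Theory Ser. A} {\bf 13} (1972), 145--147.
\bibitem{Sh} S. Shelah, A combinatorial problem; stability and order for models
and theories in infinitary languages, \emph{Pacific J. Math.} {\bf 41} (1972),
247--261.
\bibitem{St} J.~M. Steele, Existence of submatrices with all possible columns,
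\emph{J. Combin. Theory Ser. A} {\bf 24} (1978), 84--88.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, On the uniform convergence of
relative frequencies of events to their probabilities, \emph{Theory Probab.
Appl.} {\bf 16} (1971), 264--280.
\end{thebibliography}

\end{document}
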